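# Belief functions, pooled evidence, and sets of probabilities

Claude

*Autonomous unpublished manuscript*

Fagin and Halpern showed that the lower bounds that one probability space places on nonmeasurable formulas are exactly the Dempster-Shafer belief functions. We ask what several such sources imply when they are pooled by taking their common countably additive extensions. For a countable language, two consistent sources on an analytic sample space yield exactly the nonempty analytic sets of probabilities that are closed under mixtures. In particular, every nonempty closed convex set of probabilities on a Polish space is the set of possible laws of a fixed function of two uniform variables, subject to one support constraint. For finitely many sources, we can prescribe simultaneously the belief function of every source and such a set for every group of two or more, provided that the sets decrease as the groups grow and respect the members' beliefs with a uniform positive margin. The margin cannot be dropped, but arbitrarily slight discounting supplies it. We deduce that every lower envelope on a countable language is an inner measure on the Dynkin system generated by two σ-algebras, and we axiomatize the weak linear inequalities that govern the pooling of consistent sources.

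*Key words:* belief function, inner measure, lower envelope, common extension, coupling, combination of evidence.

## 1. Introduction

An agent seldom knows the probability of everything that matters to it. One response is to use a belief function (Dempster 1967; Shafer 1976). A more general one is to use a set of probability measures (Gilboa and Schmeidler 1989; Walley 1991). Fagin and Halpern (1991) showed that the first response needs nothing beyond classical probability: on formulas, belief functions are the same as inner measures. They also pointed out two limits of their account. The lower envelope of a set of probabilities need not be a belief function. And although they could simulate Dempster's rule of combination, they could not explain it in terms of inner measures.

These two limits lead to the same question. An inner measure is the best lower bound over all extensions of a probability measure. If several sources assign probabilities to different σ-algebras on one sample space, the corresponding way to combine them is to consider their *common* extensions. We call this *pooling*. It assumes that every source is right, and it makes no assumption of independence. What can pooling produce, and what laws does it obey?

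We work with countable languages, which suffice to describe real quantities and stochastic processes. Under a standard regularity assumption on the sample space, the set of probabilities produced by pooling must be analytic and closed under mixtures. We show that every nonempty set with these properties is produced by two sources (theorem 3.1). The two probability measures can even be fixed in advance, so that all that varies is which combinations of outcomes are logically possible.

Our main result (theorem 4.1) treats all groups of sources at once. Assign a belief function to each of $n$ sources, and a set of the above kind to each group of two or more. Clearly the sets must decrease as the groups grow, and a group's set must respect the beliefs of its members. We show that if the second condition holds with a uniform positive margin, then a single structure realizes the whole assignment. So, apart from boundary effects, the conclusions of the subgroups of a group tell us only that the group's own conclusions are at least as strong. We turn this into a completeness theorem.

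The proofs rest on a fact that may be of independent interest. There is *one* distribution $\lambda$ such that, for *every* probability $P$ on truth assignments, the infinite vector of differences between the truth values of formulas and their probabilities can be written as $a-b$, where $a$ and $b$ both have distribution $\lambda$. Moreover, each of $a$ and $b$ is almost independent of the truth assignment.

In Sect. 2, we define pooling and establish its elementary properties. Section 3 treats two sources, and Sect. 4 proves the main result. In Sect. 5, we turn to axioms. We discuss earlier work in Sect. 6 and conclude in Sect. 7.

## 2. Probability structures with several sources

Fix a nonempty, finite or countably infinite set $\Phi=\{p_1,p_2,\ldots\}$ of primitive propositions. Let $\Omega=\{0,1\}^\Phi$ be the compact space of truth assignments. We identify a propositional formula with the set of assignments that satisfy it, so the formulas form the countable algebra $\mathcal L$ of clopen subsets of $\Omega$.

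All measures in this paper are countably additive. Let $\Delta$ be the space of Borel probabilities on $\Omega$. Listing the probabilities of formulas identifies $\Delta$ with a compact convex subset of the vector space $V=\mathbb R^{\mathcal L}$. We write $\chi(\omega)\in V$ for the vector of truth values of formulas at $\omega$.

A subset of a Polish space is *analytic* if it is a Borel image of a Borel set. Analytic sets are measurable for the completion of every Borel probability. An analytic set $K$ of probabilities is *closed under mixtures* if $\int P\,d\theta(P)\in K$ for every probability $\theta$ with $\theta(K)=1$. By the Hahn-Banach theorem, every weakly closed convex set of probabilities on a Polish space has this property.

A *belief function* is a map $\mathrm{Bel}:\mathcal L\to[0,1]$ such that $\mathrm{Bel}(\mathit{false})=0$, $\mathrm{Bel}(\mathit{true})=1$, and

$$\mathrm{Bel}(\varphi_1\vee\dots\vee\varphi_k)\ \ge \sum_{\emptyset\ne I\subseteq\{1,\ldots,k\}}(-1)^{|I|+1}\,\mathrm{Bel}\Big(\bigwedge_{i\in I}\varphi_i\Big). \tag{1}$$

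We say that $P\in\Delta$ is *consistent* with Bel if $P(\varphi)\ge \mathrm{Bel}(\varphi)$ for all $\varphi$. Let $\mathcal F$ be the compact space of nonempty closed subsets of $\Omega$. The following is a form of classical results of Choquet (1953), Strassen (1965), and Artstein (1983).

**Proposition 2.1**

For each belief function Bel there is a Borel probability $m$ on $\mathcal F$ with $\mathrm{Bel}(\varphi)=m\{C: C\subseteq\varphi\}$. There is also a Borel map that assigns to each $P$ consistent with Bel a probability $\gamma_P$ on $\mathcal F\times\Omega$, with marginals $m$ and $P$, under which $\omega\in C$ almost surely.

*Proof*

For finite $\Phi$, $m$ is the mass function of Bel (Shafer 1976), and the existence of $\gamma_P$ is a standard consequence of the max-flow min-cut theorem. For infinite $\Phi$, the mass functions for the languages $\{p_1,\ldots,p_k\}$ are unique, and hence compatible under projection. Their projective limit is $m$.

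For each $k$, the finite case gives a coupling of $m$ and $P$ under which $\omega$ agrees with some point of $C$ on $p_1,\ldots,p_k$. These conditions are closed and decrease to the condition $\omega\in C$, so any weak limit point of the couplings serves as $\gamma_P$. The admissible pairs $(P,\gamma)$ form a compact set, so the choice can be made Borel (Kechris 1995, theorem 18.18). ∎

An *$n$-source structure* is a tuple $M=(S,\mathcal X_1,\mu_1,\ldots,\mathcal X_n,\mu_n,\pi)$, where each $(S,\mathcal X_i,\mu_i)$ is a probability space and $\pi:S\to\Omega$. The set $\varphi^M=\pi^{-1}(\varphi)$ need not belong to any $\mathcal X_i$. Its inner measure for source $i$ is

$$\mathrm{Bel}^M_i(\varphi)=\sup\{\mu_i(X):X\in\mathcal X_i,\ X\subseteq\varphi^M\}.$$

This is a belief function (Fagin and Halpern 1991, proposition 3.1).

A *group* is a set $G\subseteq\{1,\ldots,n\}$ with at least two members. Let $\mathcal Y_G$ be the σ-algebra generated by the sets $\varphi^M$ and the $\mathcal X_i$ with $i\in G$. A *$G$-extension* is a probability $\nu$ on $\mathcal Y_G$ that extends $\mu_i$ for each $i\in G$. The result of pooling the sources in $G$ is

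$$K_G(M)=\{\nu\circ\pi^{-1}:\nu\text{ is a }G\text{-extension}\}\subseteq\Delta .$$

We omit $G$ when it consists of all the sources, and we call $M$ *consistent* if $K(M)\neq\emptyset$.

**Example 2.2**

One survey finds that half the households in a town have a dog ($p$), and another finds that half have a cat ($q$). Take the four truth assignments as states, and let $\mathcal X_1$ and $\mathcal X_2$ be generated by $p$ and by $q$. After pooling, the best lower bounds for $p$, $q$, $p\vee q$, and $p\wedge q$ are $1/2$, $1/2$, $1/2$, and $0$. These violate (1), so pooling takes us outside the belief functions. ∎

We call $M$ *analytic* if $S$ is an analytic subset of $Z_1\times\dots\times Z_n\times\Omega$ for some Polish spaces $Z_i$, the σ-algebra $\mathcal X_i$ consists of the preimages of Borel sets under the $i$th projection, and $\pi$ is the last projection. If the $i$th projection is onto, then any Borel probability on $Z_i$ defines a measure $\mu_i$.

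**Proposition 2.3**

If $G\subseteq H$ are groups, then $K_H(M)\subseteq K_G(M)$. If $i\in G$, then every member of $K_G(M)$ is consistent with $\mathrm{Bel}_i^M$. If $M$ is analytic, then $K_G(M)$ is analytic and closed under mixtures.

*Proof*

An $H$-extension restricts to a $G$-extension, and any extension of $\mu_i$ dominates its inner measure. This proves the first two claims.

For the third, let $S_G$ be the projection of $S$ to $\prod_{i\in G}Z_i\times\Omega$. The $G$-extensions correspond to the Borel probabilities $\gamma$ on this product that have the prescribed marginals and satisfy $\gamma(S_G)=1$. These form an analytic set (Kechris 1995, theorem 29.26), so its image $K_G(M)$ is analytic.

By the Jankov-von Neumann theorem (Kechris 1995, theorem 18.1), we can choose such a $\gamma$ for each $P\in K_G(M)$ in a universally measurable way. Suppose that $\theta(K_G(M))=1$. The $\theta$-average of the chosen measures has the prescribed marginals and gives measure 1 to every Borel superset of $S_G$. Its marginal on $\Omega$ is $\int P\,d\theta$. ∎

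## 3. Sets of probabilities

The last part of proposition 2.3 has a converse.

**Theorem 3.1**

A nonempty set $K\subseteq\Delta$ equals $K(M)$ for some analytic two-source structure $M$ if and only if $K$ is analytic and closed under mixtures.

We want each state to carry both a truth assignment $\omega$ and a member of $K$, and we want the two sources to force the distribution of $\omega$ to agree, on average, with that member. The difficulty is that neither source's measure may depend on which member is used. The next proposition overcomes this. Its third part will be needed in Sect. 4.

**Proposition 3.2**

For every $\varepsilon>0$ there is a Borel probability $\lambda$ on $V$, under which every coordinate is integrable, with the following property. For every $P\in\Delta$ there are random elements $\omega\in\Omega$ and $a,b\in V$ such that

1. $\omega$ has law $P$, and each of $a$ and $b$ has law $\lambda$;
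2. $a-b=\chi(\omega)-P$ almost surely;
3. the laws of $(a,\omega)$ and $(b,\omega)$ have densities with values in $[e^{-\varepsilon},e^{\varepsilon}]$ with respect to $\lambda\times P$.

We need two lemmas. The first provides a very flat density.

**Lemma 3.3**

For every $c>0$ there is an entire function $f$ whose restriction to $\mathbb R$ is a positive probability density with finite first moment, and which satisfies $|f^{(k)}(x)|\le c^kf(x)$ for all real $x$ and all $k\ge0$.

*Proof*

Let $h(x)=(\sin x)/x=\int_0^1\cos(tx)\,dt$. Differentiating under the integral gives $|h^{(k)}(x)|\le1$, and an integration by parts gives $|h^{(k)}(x)|\le 2/|x|$. Hence $|h^{(k)}(x)|\le3/(1+|x|)$. By Leibniz's rule,

$$|(h^4)^{(k)}(x)|\le 81\cdot4^k(1+|x|)^{-4}.$$

Put $f_0(x)=h(x)^4+h(x+\pi/2)^4$. The numbers $1+|x|$ and $1+|x+\pi/2|$ are within a factor 3 of each other, and $\sin^4x+\cos^4x\ge1/2$. Thus $f_0(x)\ge(1+|x|)^{-4}/162$. It follows that $|f_0^{(k)}|\le A\,4^kf_0$ for some constant $A\ge1$, and so $|f_0^{(k)}|\le(4A)^kf_0$ for all $k\ge 0$. Since $f_0(x)=O(x^{-4})$, we can take $f(x)$ proportional to $f_0(cx/(4A))$. ∎

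The second lemma handles one coin toss, but infinitely many coordinates.

**Lemma 3.4**

Let $I$ be countable and let $\varepsilon>0$. There is a probability $\rho$ on $\mathbb R^I$, with integrable coordinates, such that for all $w\in[-1,1]^I$ and $t\in[0,1]$ there are random elements $\xi\in\{0,1\}$ and $a,b\in\mathbb R^I$ with these properties:

1. $\xi$ has mean $t$, and each of $a$ and $b$ has law $\rho$;
2. $a-b=(\xi-t)w$;
3. given $\xi$, the laws of $a$ and of $b$ lie between $e^{-\varepsilon}\rho$ and $e^{\varepsilon}\rho$.

*Proof*

Choose $c\in(0,1/2)$ so small that

$$e^{-\varepsilon}\le e^{-c}\Big(1-\frac c{1-c}\Big)\quad\text{and}\quad e^{c}\Big(1+\frac c{1-c}\Big)\le e^{\varepsilon}. \tag{2}$$

Choose $c_i>0$ with $\sum_{i\in I}c_i\le c$, and take $f_i$ from lemma 3.3 with constant $c_i$. Let $\rho$ be the product of the measures $f_i(x)\,dx$.

Fix $w$. We first show that $\rho$ is the convolution of a probability $\sigma$ with the uniform distribution on the segment from $0$ to $w$. For $x\in\mathbb R^I$ and complex $z$, define

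$$R(x,z)=\prod_{i\in I}\frac{f_i(x_i+zw_i)}{f_i(x_i)} .$$

The $i$th factor has constant term 1, and its Taylor coefficients in $z$ are bounded in absolute value by those of $e^{c_iz}$. The product therefore converges locally uniformly in $z$, and

$$R(x,z)=\sum_{k\ge0}r_k(x)\frac{z^k}{k!},\qquad r_0=1,\quad |r_k|\le c^k.$$

For real $s$, the bound $|(\log f_i)'|\le c_i$ shows that $R(x,s)$ and all its partial products lie in $[e^{-c|s|},e^{c|s|}]$. The translate of $\rho$ by $sw$ has density $R(x,-s)$ with respect to $\rho$. Indeed, each factor has $\rho$-mean 1, so the two measures agree on cylinder sets by bounded convergence.

We also have $R(x,s)R(x+sw,z)=R(x,s+z)$. Differentiating $k$ times at $z=0$ gives

$$R(x,s)\,r_k(x+sw)=\sum_{l\ge0}r_{k+l}(x)\frac{s^l}{l!}. \tag{3}$$

Define numbers $\beta_k$ by the formal identity

$$\Big(\sum_{k\ge0}\beta_kz^k\Big)\Big(\sum_{l\ge0}\frac{(-z)^l}{(l+1)!}\Big)=1. \tag{4}$$

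Then $\beta_0=1$. Since $\sum_{l\ge1}1/(l+1)!<1$, induction gives $|\beta_k|\le1$. So $g=\sum_k\beta_kr_k$ satisfies $|g-1|\le c/(1-c)<1$. Let $\sigma$ be the positive measure with density $g$ with respect to $\rho$. By (3), the translate of $\sigma$ by $sw$ has density

$$g(x-sw)R(x,-s)=\sum_{k,l\ge0}\beta_k\,r_{k+l}(x)\frac{(-s)^l}{l!}. \tag{5}$$

This series converges absolutely and uniformly for $s\in[0,1]$. By (4), its integral over $s\in[0,1]$ is $r_0(x)=1$. Thus the average of these translates is $\rho$, and in particular $\sigma$ is a probability. By (2), each density (5) with $s\in[0,1]$ has values in $[e^{-\varepsilon},e^\varepsilon]$.

Now let $Y$ have law $\sigma$, and let $U$ be independent of $Y$ and uniform on $[0,1)$. Let $\xi=1$ if $U+t\ge1$, and $\xi=0$ otherwise. Then $\xi$ has mean $t$, and $U'=U+t-\xi$ is also uniform on $[0,1)$. Put

$$a=Y+Uw,\qquad b=Y+U'w.$$

Parts 1 and 2 follow. Given $\xi$, the law of either vector is an average of the translates (5), which proves part 3. ∎

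We can now reveal the truth assignment one proposition at a time.

*Proof of proposition 3.2*

Let $d(\varphi)$ be the least $d\ge0$ such that $\varphi$ depends only on $p_1,\ldots,p_d$. For each $p_j\in\Phi$, let $I_j=\{\varphi:d(\varphi)\ge j\}$. Regard $\mathbb R^{I_j}$ as a subspace of $V$ by setting the other coordinates to zero. Take $\rho_j$ from lemma 3.4 for $I_j$ and $\varepsilon2^{-j}$. Let $\lambda$ be the law of the sum of independent vectors with laws $\rho_1,\rho_2,\ldots$. Only $d(\varphi)$ summands contribute to coordinate $\varphi$, so the sum is well defined and its coordinates are integrable.

Given $P$, let $P_j\in V$ be the vector of conditional probabilities $P(\varphi\mid\omega_1,\ldots,\omega_j)$. Fix a prefix $\omega_1,\ldots,\omega_{j-1}$ of positive probability, and let $t_j$ be the conditional probability that $\omega_j=1$. If $0<t_j<1$, let $w_j$ be the value of $P_j$ when $\omega_j=1$ minus its value when $\omega_j=0$. Otherwise let $w_j=0$. In both cases $w_j\in[-1,1]^{I_j}$ and, almost surely,

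$$P_j-P_{j-1}=(\omega_j-t_j)w_j.$$

Generate the triples $(\omega_j,a_j,b_j)$ in succession by lemma 3.4, using the parameters $t_j,w_j$ and fresh randomness at each step. Then $\omega$ has law $P$. Given all the earlier triples, $a_j$ has law $\rho_j$. Hence the $a_j$ are independent, and $a=\sum_ja_j$ has law $\lambda$. The same holds for $b=\sum_jb_j$. In each coordinate the differences telescope:

$$(a-b)(\varphi)=P_{d(\varphi)}(\varphi)-P_0(\varphi)=\chi(\omega)(\varphi)-P(\varphi).$$

Finally, step $j$ depends on the past only through $\omega_1,\ldots,\omega_{j-1}$. So, given $\omega$, the $a_j$ are independent, and the law of $a_j$ lies between $e^{-\varepsilon2^{-j}}\rho_j$ and $e^{\varepsilon2^{-j}}\rho_j$. Their joint law then lies between $e^{-\varepsilon}$ and $e^\varepsilon$ times $\prod_j\rho_j$, first on cylinder sets and hence on all Borel sets. These bounds pass to the sum $a$. The argument for $b$ is identical. ∎

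*Proof of theorem 3.1*

Necessity follows from proposition 2.3. For sufficiency, take $\lambda$ from proposition 3.2 with $\varepsilon=1$, and let

$$S=\{(a,b,\omega)\in V\times V\times\Omega:\ \chi(\omega)-a+b\in K\}. \tag{6}$$

This set is analytic, and its first two projections are onto. Let source 1 give $a$ the law $\lambda$, and let source 2 give $b$ the law $\lambda$.

For $P\in K$, proposition 3.2 gives a law with the required marginals that is concentrated on the closed subset of $S$ where $\chi(\omega)-a+b=P$. Hence $P\in K(M)$.

Conversely, let $\nu$ be a common extension, and let $\theta$ be the law of $\chi(\omega)-a+b$ under $\nu$. Then $\theta(K)=1$. The variables $a(\varphi)$ and $b(\varphi)$ are integrable and have the same mean, so

$$\nu(\varphi^M)=\int\big(\chi(\omega)-a+b\big)(\varphi)\,d\nu=\int P(\varphi)\,d\theta(P). \tag{7}$$

Thus $\nu\circ\pi^{-1}$ is a mixture of members of $K$, and so belongs to $K$. ∎

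The theorem can be restated without any mention of formulas.

**Corollary 3.5**

For every nonempty Polish space $\Theta$ there is a Borel map $\tau:[0,1]^2\to\Theta$ with the following property. If $K$ is a nonempty analytic set of probabilities on $\Theta$ that is closed under mixtures, then for some analytic $S\subseteq[0,1]^2$,

$$K=\{\text{law of }\tau(U,U') : U\text{ and }U'\text{ are uniform on }[0,1],\ (U,U')\in S\text{ almost surely}\}.$$

*Proof*

Take $\Phi$ infinite, and identify $\Theta$ with a Borel subset of $\Omega$ by a Borel isomorphism. In (6), replace $a$ by $(a,y)$, $b$ by $(b,y')$, and $\omega$ by the coordinatewise sum $y+y'$ modulo 2, where $y,y'\in\Omega$. Give each of the two pairs the product of $\lambda$ and the fair-coin measure.

Equation (7) is unaffected. Each $P\in K$ is still attained: draw $y$ independently of $(a,b,\omega)$ and put $y'=y+\omega$. Let $\tau=y+y'$ when this lies in $\Theta$, which by (7) it does almost surely, and give $\tau$ a fixed value otherwise. Each pair ranges over an atomless standard probability space, which is Borel isomorphic to $[0,1]$ with Lebesgue measure (Kechris 1995, theorem 17.41). ∎

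For example, $K$ may be the set of laws of a real sequence with infinitely many prescribed marginals, or the set of laws of all $[0,1]$-valued martingales. In each case, two marginals and a support constraint express the same information.

We can also recover inner measures in a literal sense. In a consistent two-source structure, let $\mathcal D$ be the *Dynkin system* generated by $\mathcal X_1\cup\mathcal X_2$. This is the closure of that family under countable disjoint unions and under differences $X\setminus X'$ with $X'\subseteq X$. All common extensions agree on $\mathcal D$, since probabilities there are found by addition and subtraction alone. Call their common restriction $\mu$.

**Corollary 3.6**

Let $\underline P(\varphi)=\inf_{P\in K_0}P(\varphi)$, where $K_0\subseteq\Delta$ is any nonempty set. There is a consistent two-source structure $M$ such that, for every formula $\varphi$,

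$$\underline P(\varphi)=\max\{\mu(D):D\in\mathcal D,\ D\subseteq\varphi^M\}=\inf_{P\in K(M)}P(\varphi).$$

*Proof*

Add a new primitive proposition $q_\varphi$ for each $\varphi\in\mathcal L$. Let $K$ be the closed convex set of probabilities for the enlarged language that give $q_\varphi\wedge\varphi$ probability $\underline P(\varphi)$ for every $\varphi\in\mathcal L$. Each $P\in K_0$ is the marginal of a member of $K$: make each $q_\varphi$ true independently with probability $\underline P(\varphi)/P(\varphi)$, where $0/0=0$. Build the structure (6) for $K$, and let $\pi$ report only the original propositions.

Fix $\varphi$. Let $\psi=q_\varphi\wedge\varphi$, and let $D\subseteq\varphi^M$ be the set of states where $\psi$ holds. Put $f=\underline P(\varphi)+a(\psi)$ and $g=b(\psi)$. Then $f$ is $\mathcal X_1$-measurable, $g$ is $\mathcal X_2$-measurable, and by (6) the difference $f-g$ is the indicator of $D$. Hence $\{g\ge k\}\subseteq\{f\ge k\}$, and $D$ is the disjoint union of the sets $\{f\ge k\}\setminus\{g\ge k\}$ over all integers $k$. Thus $D\in\mathcal D$, and taking expectations gives $\mu(D)=\underline P(\varphi)$.

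Finally, every $D'\in\mathcal D$ contained in $\varphi^M$ satisfies $\mu(D')\le\inf_{P\in K(M)}P(\varphi)\le\underline P(\varphi)$, because $K_0\subseteq K(M)$. ∎

## 4. Pooling evidence

So far we have not controlled what each source believes on its own. We now prescribe this too, along with the conclusions of every group. For $0<\delta\le1$, say that $P$ is consistent with Bel *with margin $\delta$* if

$$\mathrm{Bel}(\varphi)\le P(\varphi)-\delta\min\{P(\varphi),P(\neg\varphi)\}\quad\text{for all }\varphi .$$

**Theorem 4.1**

Let $n\ge2$, let $\mathrm{Bel}_1,\ldots,\mathrm{Bel}_n$ be belief functions, and let $0<\delta\le1$. For each group $G$, let $K_G\subseteq\Delta$ be a possibly empty analytic set that is closed under mixtures. Suppose that

1. $K_H\subseteq K_G$ whenever $G\subseteq H$;
2. every member of $K_G$ is consistent with $\mathrm{Bel}_i$ with margin $\delta$ whenever $i\in G$.

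Then there is an analytic $n$-source structure $M$ such that $\mathrm{Bel}^M_i=\mathrm{Bel}_i$ for every source $i$, and $K_G(M)=K_G$ for every group $G$.

We would like to give each pair of sources its own copy of $(a,b)$. However, the vectors held by one source would then be correlated through $\omega$, and their joint law would depend on $P$. The next lemma removes this correlation exactly.

**Lemma 4.2**

For all $n\ge2$ and $\delta>0$ there is a probability $\lambda$ on $V$, with integrable coordinates, such that for every $P\in\Delta$ there are random elements $\omega\in\Omega$ and $x_{ij}\in V$ (for $i\ne j$) with the following properties. Write $x_i=(x_{ij})_{j\ne i}$.

1. $\omega$ has law $P$, and each $x_i$ has the product law $\lambda^{n-1}$;
2. $x_{ij}-x_{ji}=\chi(\omega)-P$ almost surely whenever $i<j$;
3. the law of $(x_i,\omega)$ has a density $g_i$ with respect to $\lambda^{n-1}\times P$, with $|g_i-1|\le\delta$.

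*Proof*

Apply proposition 3.2 with an $\varepsilon$ to be chosen below. Let $f^+$ and $f^-$ be the densities of $(a,\omega)$ and $(b,\omega)$. By part 1 of that proposition, each density integrates to 1 in either argument, for almost every value of the other.

Let $Q$ be the law under which $\omega$ has law $P$ and, given $\omega$, the pairs $(x_{ij},x_{ji})$ with $i<j$ are independent and have the conditional law of $(a,b)$. Write $f_{ij}=f^+(x_{ij},\omega)$ if $i<j$, and $f_{ij}=f^-(x_{ij},\omega)$ if $i>j$. Under $Q$, the density of $(x_i,\omega)$ is $\prod_{j\ne i}f_{ij}$. Define

$$g_i=1+\sum_{j\ne i}(f_{ij}-1),\qquad h_i=\frac{g_i}{\prod_{j\ne i}f_{ij}},\qquad h=1+\sum_{i=1}^n(h_i-1).$$

All these quantities equal 1 when every $f_{ij}$ equals 1. So we can choose $\varepsilon$, depending only on $n$ and $\delta$, so that $h>0$ and $|g_i-1|\le\delta$.

Fix $k\ne i$, and condition on $\omega$ and $x_k$. Then $x_{ik}$ is determined by $x_{ki}$. The vectors $x_{ij}$ with $j\ne i,k$ come from pairs that do not involve $k$, so they remain independent, with densities $f_{ij}$. Hence

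$$E_Q[h_i\mid\omega,x_k]=\frac1{f_{ik}}\int g_i\prod_{j\ne i,k}d\lambda(x_{ij})=\frac{f_{ik}}{f_{ik}}=1.$$

It follows that $E_Q[h\mid\omega,x_k]=h_k$. Under the positive measure $h\,dQ$, the density of $(x_k,\omega)$ is therefore $g_k$. Now $g_k$ integrates to 1 in $x_k$ for almost every $\omega$, and in $\omega$ for almost every $x_k$. So $h\,dQ$ is a probability that satisfies parts 1 and 3. It inherits part 2 from $Q$. ∎

*Proof of theorem 4.1*

Take $\lambda$ from lemma 4.2. Let $m_i$ and $P\mapsto\gamma^i_P$ be given by proposition 2.1 for $\mathrm{Bel}_i$. Let

$$Z_i=(\mathcal F\times V^{n-1})\cup\{*\},$$

where $*$ is an isolated point. Give $Z_i$ the measure $m_i\times\lambda^{n-1}$, so that $*$ has probability zero.

In a tuple $s=(z_1,\ldots,z_n,\omega)$, call source $i$ *active* if $z_i\ne*$, and then write $z_i=(C_i,x_i)$. Let $A(s)$ be the set of active sources. We put $s$ in $S$ if and only if

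- **S1.** $\omega\in C_i$ for every $i\in A(s)$;
- **S2.** $\chi(\omega)-x_{ij}+x_{ji}\in K_{A(s)}$ for all $i<j$ in $A(s)$.

The set $S$ is analytic. Condition S2 is vacuous when at most one source is active, so $S$ projects onto each $Z_i$. This defines $M$.

We first compute the inner measures. For every $(C,x)\in Z_i$ and every $\omega\in C$, there is a state with truth assignment $\omega$ in which $z_i=(C,x)$ and no other source is active. Together with S1, this shows that all states with $z_i=(C,x)$ satisfy $\varphi$ if and only if $C\subseteq\varphi$. Hence

$$\mathrm{Bel}_i^M(\varphi)=m_i\{C:C\subseteq\varphi\}=\mathrm{Bel}_i(\varphi).$$

Next we show that $K_G(M)\subseteq K_G$. Let $\nu$ be a $G$-extension, and fix $i<j$ in $G$. With $\nu$-probability 1, all members of $G$ are active. At every such state,

$$\chi(\omega)-x_{ij}+x_{ji}\in K_{A(s)}\subseteq K_G$$

by S2 and hypothesis 1. In particular, no $G$-extension exists if $K_G$ is empty. Otherwise, since $x_{ij}$ and $x_{ji}$ both have law $\lambda$, the calculation (7) shows that $\nu\circ\pi^{-1}$ is a mixture of members of $K_G$. It therefore belongs to $K_G$.

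Conversely, let $P\in K_G$. Draw $\omega$ and the $x_i$ by lemma 4.2, and fix $i\in G$. For almost every $x$, the conditional law of $\omega$ given $x_i=x$ is the probability $P_x$ with density $g_i(x,\cdot)$ with respect to $P$. It satisfies both $P_x(\varphi)\ge(1-\delta)P(\varphi)$ and $P_x(\neg\varphi)\le(1+\delta)P(\neg\varphi)$. By hypothesis 2,

$$P_x(\varphi)\ge P(\varphi)-\delta\min\{P(\varphi),P(\neg\varphi)\}\ge\mathrm{Bel}_i(\varphi).$$

We may therefore form the probability

$$\lambda^{n-1}(dx)\,\gamma^i_{P_x}(dC,d\omega). \tag{8}$$

Under (8), the pair $(x,\omega)$ has the same law as $(x_i,\omega)$, the pair $(C,x)$ has law $m_i\times\lambda^{n-1}$, and $\omega\in C$ almost surely.

For each $i\in G$, draw $C_i$ from the conditional law of $C$ under (8), given the values $(x_i,\omega)$ already drawn, and put $z_i=(C_i,x_i)$. For $i\notin G$, put $z_i=*$. Almost surely, the active set is $G$, S1 holds, and every vector in S2 equals $P$. These conditions define a Borel subset of $S$. Each $z_i$ with $i\in G$ has its prescribed law, so we have a $G$-extension under which $\omega$ has law $P$. ∎

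Following Shafer (1976), we *discount* a belief function by mixing it with total ignorance. Thus $\mathrm{Bel}^\delta(\mathit{true})=1$, and $\mathrm{Bel}^\delta(\varphi)=(1-\delta)\mathrm{Bel}(\varphi)$ for every other $\varphi\in\mathcal L$. A probability consistent with Bel is consistent with $\mathrm{Bel}^\delta$ with margin $\delta$. So the necessary conditions of proposition 2.3 are sufficient up to arbitrarily slight discounting:

**Corollary 4.3**

In theorem 4.1, replace consistency with margin $\delta$ by ordinary consistency. Then for every $\delta\in(0,1]$ there is an analytic structure $M$ with $\mathrm{Bel}_i^M=\mathrm{Bel}_i^\delta$ for all $i$, and $K_G(M)=K_G$ for all groups $G$.

The corollary is false for $\delta=0$.

**Example 4.4**

Let $\Phi=\{p,q\}$, and suppose that each of two sources gives belief $1/2$ to $p$ and belief $1/2$ to $\neg p$. Choose $X_i\in\mathcal X_i$ with $X_i\subseteq p^M$ and $\mu_i(X_i)=1/2$. Every common extension $\nu$ has $\nu(p^M)=1/2$, so $\nu(X\cap p^M)=\mu_i(X\cap X_i)$ for all $X\in\mathcal X_i$. Consequently, if $\nu$ and $\nu'$ are common extensions, then so is the spliced measure that agrees with $\nu$ on $p^M$ and with $\nu'$ on its complement.

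Now let $K$ consist of all $P$ with $P(p)=1/2$ and $P(p\wedge q)=P(\neg p\wedge q)$. This closed convex set is consistent with the belief function that puts mass $1/2$ on each of $p$ and $\neg p$. It has one member under which $q$ is certain and another under which $\neg q$ is certain. Splicing them gives a measure outside $K$. So two sources with this belief function cannot produce $K$. ∎

## 5. Reasoning about pooled evidence

Fix $n\ge2$. We extend the language of Fagin et al. (1990) by allowing a term $w_i(\varphi)$ for each source and a term $w_G(\varphi)$ for each group. A *basic weight formula* says that an integer linear combination of terms is at least some integer. A *weight formula* is a Boolean combination of basic ones. It is *positive* if it is built from basic ones using only conjunction and disjunction.

In a consistent structure $M$, we interpret $w_i(\varphi)$ as $\mathrm{Bel}_i^M(\varphi)$, and $w_G(\varphi)$ as $\inf_{P\in K_G(M)}P(\varphi)$. We abbreviate $1-w_G(\neg\varphi)$ by $u_G(\varphi)$. The system $\mathrm{AX}_{\mathrm{pool}}$ has the following parts.

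*General reasoning.* Propositional tautologies, modus ponens, all instances of valid Boolean combinations of linear inequalities, and equality of terms that have the same subscript and equivalent arguments.

*Reasoning about one source.* For each $w_i$: nonnegativity, $w_i(\mathit{false})=0$, $w_i(\mathit{true})=1$, and the inequalities (1).

*Reasoning about one group.* For each $u_G$, the axioms of Halpern and Pucella (2002): nonnegativity, $u_G(\mathit{false})=0$, $u_G(\mathit{true})=1$, and

$$u_G(\varphi_1)+\dots+u_G(\varphi_m)\ge k+r\,u_G(\varphi).$$

Here $k$ and $r$ are any natural numbers such that every assignment satisfies at least $k$ of the $\varphi_j$, and every assignment satisfying $\varphi$ satisfies at least $k+r$ of them.

*Reasoning about pooling.* $w_i(\varphi)\le w_G(\varphi)\le w_H(\varphi)$ whenever $i\in G\subseteq H$.

The last axiom, monotonicity, is the only one about how different sources and groups are related.

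**Theorem 5.1**

$\mathrm{AX}_{\mathrm{pool}}$ is sound for consistent $n$-source structures. It proves every weight formula valid in these structures that either is positive or contains no single-source terms $w_i(\varphi)$.

*Proof*

Each $w_i$ is a belief function, and each $u_G$ is the upper envelope of a nonempty set of probabilities. Together with proposition 2.3, this gives soundness.

Suppose that $F$ is of one of the two stated kinds and is not provable. Let $\Phi_0$ be a nonempty finite set containing its primitive propositions. There are finitely many propositional formulas over $\Phi_0$ up to equivalence, and we may assume that $F$ uses fixed representatives.

Over $\Phi_0$, finitely many instances of the one-source axioms characterize belief functions, since finitely many suffice to make the masses nonnegative. Finitely many instances of the one-group axioms characterize upper envelopes (Halpern and Pucella 2002, theorem 2.4). Let $B$ be the conjunction of all these instances and all instances of monotonicity for the representatives.

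Since $B$ is provable and $F$ is not, some assignment of real numbers to the terms satisfies $B\wedge\neg F$. This assignment consists of belief functions $\mathrm{Bel}_i$ and lower envelopes $\underline P_G$. Put

$$K_G=\{P:P(\varphi)\ge\underline P_G(\varphi)\text{ for all }\varphi\text{ over }\Phi_0\}.$$

This set is nonempty, closed, and convex, and its lower envelope is $\underline P_G$. By monotonicity, corollary 4.3 applies over $\Phi_0$. Make the propositions outside $\Phi_0$ false at every state. For each $\delta\in(0,1]$ we obtain a consistent structure in which $w_G=\underline P_G$ and $w_i=\mathrm{Bel}_i^\delta$ on formulas over $\Phi_0$.

If $F$ has no single-source terms, it is false in all these structures. If $F$ is positive, the numerical assignments that falsify it form an open set, so it is false for small $\delta$. In either case $F$ is not valid. ∎

Some restriction on the formula is needed. For $n=2$, the splicing argument of example 4.4 shows that the conditions $w_i(p)=w_i(\neg p)=1/2$, for $i=1,2$, imply

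$$w_{\{1,2\}}(p\Leftrightarrow q)=w_{\{1,2\}}(p\wedge q)+w_{\{1,2\}}(\neg p\wedge\neg q).$$

This implication is not provable. The belief function and the lower envelope of the set $K$ in that example satisfy all the axioms, yet they make the left side $1/2$ and the right side $0$.

## 6. Related work

The closest work is that of Fagin and Halpern (1991), from which we take probability structures and the idea of comparing them on formulas. Our corollary 3.6 does for lower envelopes what their theorem 3.3 does for belief functions. Their theorem 4.1 realizes two prescribed belief functions on one finite sample space so that a normalized product of the measures simulates Dempster's rule. Our theorem 4.1 has a similar form, but it uses common extensions and prescribes the outcome for every group.

Combining assessments by intersecting sets of probabilities is Walley's (1991) conjunction rule. Chateauneuf (1994) studied it for belief functions, and it is well known that the result need not be a belief function. Strassen (1965) and Bérard and Juillet (n.d.), among others, study when couplings and common extensions exist. Our question is which sets of distributions they induce.

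Inner measures on Dynkin systems were used to model ambiguity by Zhang (2002). Derr and Williamson (2023) relate these systems to the events on which an imprecise probability is precise. In corollary 3.6, a Dynkin system generated by just two σ-algebras determines the entire lower envelope.

There are related universality theorems. De Loera and Onn (2006) represent every rational polytope as a three-way transportation polytope, and Shultz (1974) represents compact convex sets as state spaces of orthomodular lattices. Those representations are up to affine isomorphism. We require the map to be induced by a function on states, so that it preserves the probabilities of events. Under this requirement, one source yields only belief functions as lower bounds.

A bounded real random variable of mean zero is, in law, a difference of two identically distributed variables. This follows from Kwapień (1984); see Maccheroni et al. (2025) and Whitmeyer (2026) for recent treatments. The circle rotation at the end of lemma 3.4 is the standard device for this, and Whitmeyer uses it explicitly. In those results, the common distribution depends on the variable being represented. Proposition 3.2 provides one distribution for all $P$, in infinitely many coordinates, together with near independence.

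Several of our tools are also familiar. Band-limited densities like that of lemma 3.3 are used in quantization theory (Widrow and Kollár 2008). The inversion (4) is the one behind the Euler-Maclaurin formula. The additive correction in lemma 4.2 is in the spirit of the Hoeffding decomposition, and the pair $y,y'$ in corollary 3.5 is a one-time pad.

## 7. Conclusions

Over a countable language, one probability space with nonmeasurable events gives the belief functions, and two give every analytic set of probabilities that is closed under mixtures. With finitely many sources, the conclusions of all the groups can be chosen freely among such sets, subject to monotonicity and to consistency with a margin. This helps to explain why inner measures do not come with a rule of combination on formulas. The result of pooling depends on how the sources' σ-algebras are related, and their belief functions record almost none of that relationship.

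Our proofs use both the countability of the language and countable additivity, and we make no claim without these assumptions. We have also not characterized what can be realized when the margin is zero. Example 4.4 shows that further laws appear there, and they would have to be found in order to extend theorem 5.1 to all weight formulas.

## References

Artstein, Z. 1983. Distributions of random sets and random selections. Israel Journal of Mathematics, 46: 313–324.

Bérard, J., and Juillet, N. n.d. Reconciliation of probability measures. Manuscript.

Chateauneuf, A. 1994. Combination of compatible belief functions and relation of specificity. In Advances in the Dempster-Shafer theory of evidence. Wiley, New York.

Choquet, G. 1953. Theory of capacities. Annales de l'Institut Fourier, 5: 131–295.

De Loera, J.A., and Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs. SIAM Journal on Optimization, 17: 806–821.

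Dempster, A.P. 1967. Upper and lower probabilities induced by a multivalued mapping. Annals of Mathematical Statistics, 38: 325–339.

Derr, R., and Williamson, R.C. 2023. The set structure of precision. Proceedings of Machine Learning Research, 215: 165–176.

Fagin, R., and Halpern, J.Y. 1991. Uncertainty, belief, and probability. Computational Intelligence, 7: 160–173.

Fagin, R., Halpern, J.Y., and Megiddo, N. 1990. A logic for reasoning about probabilities. Information and Computation, 87: 78–128.

Gilboa, I., and Schmeidler, D. 1989. Maxmin expected utility with non-unique prior. Journal of Mathematical Economics, 18: 141–153.

Halpern, J.Y., and Pucella, R. 2002. A logic for reasoning about upper probabilities. Journal of Artificial Intelligence Research, 17: 57–81.

Kechris, A.S. 1995. Classical descriptive set theory. Springer, New York.

Kwapień, S. 1984. Linear functionals invariant under measure preserving transformations. Mathematische Nachrichten, 119: 175–179.

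Maccheroni, F., Marinacci, M., Wang, R., and Wu, Q. 2025. Risk aversion and insurance propensity. American Economic Review, 115.

Shafer, G. 1976. A mathematical theory of evidence. Princeton University Press, Princeton.

Shultz, F.W. 1974. A characterization of state spaces of orthomodular lattices. Journal of Combinatorial Theory, Series A, 17: 317–328.

Strassen, V. 1965. The existence of probability measures with given marginals. Annals of Mathematical Statistics, 36: 423–439.

Walley, P. 1991. Statistical reasoning with imprecise probabilities. Chapman and Hall, London.

Whitmeyer, M. 2026. By law, every zero-mean risk is the difference of two equally distributed risks. arXiv:2607.05460.

Widrow, B., and Kollár, I. 2008. Quantization noise. Cambridge University Press, Cambridge.

Zhang, J. 2002. Subjective ambiguity, expected utility and Choquet expected utility. Economic Theory, 20: 159–181.
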